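# A SHORT CONVERGENCE PROOF FOR THE RELAXED PROJECTION METHOD FOR THE SFPMOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the relaxed projection method of Xue and Cui for the split feasibility problem with multiple output sets (SFPMOS) in Hilbert spaces. The problem is assumed to be consistent, and its constraints are level sets of convex functionals whose subdifferentials are bounded on bounded sets. We give a short proof that the anchored method, with vanishing and nonsummable anchoring weights, converges strongly to the solution nearest to the anchor. The proof rests on one observation: the residual is bounded away from zero on any closed ball that contains no solution. It needs no preliminary bound on the iterates, no subsequence of them, and no auxiliary lemma on real sequences. It covers fixed and variable stepsizes alike. The weak convergence theorems for the method without an anchor are included, with the classical proof.

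**Keywords.** Halpern iteration; Multiple output sets; Relaxed projection; Split feasibility problem; Strong convergence.

## 1. Introduction

The split feasibility problem (SFP), introduced by Censor and Elfving [6], asks for a point of a closed convex set $C$ whose image under a bounded linear operator $A$ lies in a closed convex set $Q$. Byrne's CQ algorithm [3] solves it by projecting onto both sets. For level sets of convex functionals these projections are expensive, so Yang [19], following Fukushima [7], replaced them by projections onto half-spaces. López et al. [11] studied stepsizes that do not involve $\|A\|$.

Reich, Truong and Mai [14] considered the problem with multiple output sets (SFPMOS). Let $H_0,\dots,H_N$ be real Hilbert spaces, and let $A_i:H_0\to H_i$ be bounded linear operators with $A_0=I$. The task is to find a point of

$$\Omega=\{x\in H_0: A_ix\in Q_i,\ i=0,\dots,N\}. \tag{1.1}$$

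We are concerned with the case

$$Q_i=\{y\in H_i:q_i(y)\le 0\}. \tag{1.2}$$

*Throughout the paper, $\Omega$ is nonempty, each $q_i:H_i\to\mathbb R$ is convex, lower semicontinuous and subdifferentiable, and each $\partial q_i$ is bounded on bounded sets.*

Relaxed methods for this problem were proposed by Taddele et al. [16] and by Xue and Cui [18]. The latter authors choose half-spaces $Q_n^i\supseteq Q_i$ and iterate

$$y_n=x_n-\tau\sum_{i=0}^N A_i^*(I-P_{Q_n^i})A_ix_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,$$

where $0<\tau\sum_i\|A_i\|^2<2$ and $\alpha_n\in[0,1]$. The second step is Halpern's anchoring [8]. For $\alpha_n\equiv0$ they obtain weak convergence to a solution. Their principal result, [18, Theorem 3.6], states that $x_n\to P_\Omega u$ in norm if $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. They also state both results for a variable stepsize, the strong one without proof.

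The difficulty in the strong theorem is that $\|x_n-P_\Omega u\|$ need not decrease. The proof in [18] first bounds the iterates and selects a subsequence realizing a certain upper limit. It then shows that the residuals and the differences $x_{n+1}-x_n$ vanish along a further subsequence, passes to a weak limit, and applies the variational inequality for $P_\Omega u$. A lemma of Xu [17] concludes the argument.

Other proofs of theorems of this type use the sequence lemmas of Maingé [12], Saejung and Yotkaew [15], or He and Yang [9]. The recent proof of Barros et al. [1] in $\mathbb R^n$ has a sequence lemma of its own. The argument closest to ours is that of Khatibzadeh and Mohebbi [10, Theorem 2.3], who already use the identity (2.2) below to work with distances from the anchor. They still need boundedness, the lemma of [15], nested subsequences, and a passage from $x_n$ to $y_n$ along those subsequences.

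We avoid these steps by combining two choices.

1. We measure the error at $y_n$. The error caused by anchoring and the gain from projecting are then evaluated at the same point $x_{n+1}$.
2. We ask whether this point lies in a ball about $u$ of radius slightly less than $\operatorname{dist}(u,\Omega)$. Outside the ball the anchoring error is harmless. Inside it the gain exceeds a fixed positive number, which eventually absorbs the error.

The result is a linear recursion that can be iterated directly.

Both devices have precedents. Reading the two half-steps in the opposite order is familiar for hybrid steepest descent methods (see [5, Section 1]), and case distinctions on the position of the iterate occur in hierarchical minimization [4]. Our contribution is their combination in the proof of Theorem 3.6. The one-step estimates and the weak convergence argument are standard, and we write them out so that nothing depends on [18]. Our four theorems carry the same numbers as their counterparts there.

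## 2. Preliminaries

We exclude the trivial case $H_0=\{0\}$ and put

$$L=\sum_{i=0}^N\|A_i\|^2,\qquad F(x)=\max_{0\le i\le N}q_i(A_ix).$$

The functional $F$ is convex and lower semicontinuous, so $\Omega=\{x:F(x)\le0\}$ is closed and convex.

We use only the following textbook facts about a real Hilbert space $H$; see [2]. Every bounded sequence has a weakly convergent subsequence. The metric projection $P_K$ onto a nonempty closed convex set $K$ satisfies

$$\langle x-P_Kx,\;P_Kx-z\rangle\ge0\qquad(x\in H,\ z\in K). \tag{2.1}$$

For $v,w\in H$ and $\alpha\in[0,1]$,

$$\|\alpha v+(1-\alpha)w\|^2=\alpha\|v\|^2+(1-\alpha)\|w\|^2-\alpha(1-\alpha)\|v-w\|^2. \tag{2.2}$$

**Lemma 2.1** ([2]). *A convex lower semicontinuous functional $H\to\mathbb R$ is weakly lower semicontinuous. Hence it attains its minimum on every closed ball, since such a ball is weakly compact.*

## 3. Fixed Stepsizes

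Given a sequence $\{x_n\}$ in $H_0$, choose any $\zeta_n^i\in\partial q_i(A_ix_n)$ and let

$$Q_n^i=\{y\in H_i:q_i(A_ix_n)\le\langle\zeta_n^i,A_ix_n-y\rangle\}.$$

This closed convex set contains $Q_i$, by the subgradient inequality. Write

$$e_n^i=(I-P_{Q_n^i})A_ix_n,\qquad g_n=\sum_{i=0}^NA_i^*e_n^i,\qquad r_n=\sum_{i=0}^N\|e_n^i\|^2.$$

We call $r_n$ the residual.

**Lemma 3.1.**

(i) *For every $z\in\Omega$, we have $\langle g_n,x_n-z\rangle\ge r_n$. Moreover, $\|g_n\|^2\le Lr_n$.*

(ii) *For every bounded set $B\subseteq H_0$ there is $M>0$ such that $F(x_n)\le M\sqrt{r_n}$ whenever $x_n\in B$.*

*Proof.* (i) Since $A_iz\in Q_n^i$, (2.1) gives $\langle e_n^i,A_ix_n-A_iz\rangle\ge\|e_n^i\|^2$. Summing over $i$ proves the first inequality. The second follows from $\|g_n\|\le\sum_i\|A_i\|\,\|e_n^i\|$ and the Cauchy–Schwarz inequality.

(ii) Let $M>0$ bound $\partial q_i$ on $A_i(B)$ for every $i$. Since $P_{Q_n^i}A_ix_n\in Q_n^i$, we have $q_i(A_ix_n)\le\langle\zeta_n^i,e_n^i\rangle\le M\sqrt{r_n}$ whenever $x_n\in B$. □

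Let $0<\tau L<2$ and $y_n=x_n-\tau g_n$. Expanding the square and using (i), we obtain

$$\|y_n-z\|^2\le\|x_n-z\|^2-c\,r_n\qquad(z\in\Omega), \tag{3.1}$$

where $c=\tau(2-\tau L)>0$.

**Algorithm 3.2.** Given $x_0\in H_0$ and $\tau>0$, set $x_{n+1}=x_n-\tau g_n$.

**Theorem 3.3.** *If $0<\tau L<2$, then the iterates of Algorithm 3.2 converge weakly to a point of $\Omega$.*

*Proof.* We follow Opial's classical argument [13]. By (3.1), $\|x_n-z\|$ is nonincreasing for each $z\in\Omega$, and $\sum_nr_n<\infty$. Thus $\{x_n\}$ is bounded, and $\limsup_nF(x_n)\le0$ by Lemma 3.1(ii). By Lemma 2.1, every weak cluster point lies in $\Omega$. If $w,w'$ are two such points, then

$$2\langle x_n,w-w'\rangle=\|x_n-w'\|^2-\|x_n-w\|^2+\|w\|^2-\|w'\|^2$$

converges. Hence $\langle w,w-w'\rangle=\langle w',w-w'\rangle$, that is, $w=w'$. A bounded sequence with a single weak cluster point converges weakly to it. □

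**Remark 3.4.** The stepsize enters this proof and the next one only through (3.1), with some constant $c>0$. In both theorems, $\tau$ may therefore be replaced by any sequence $\{\tau_n\}$ in a compact subinterval of $(0,2/L)$.

We now come to the main result.

**Algorithm 3.5.** Given $u,x_0\in H_0$, $\tau>0$ and $\{\alpha_n\}\subseteq[0,1]$, set

$$y_n=x_n-\tau g_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n.$$

**Theorem 3.6.** *Assume that*

(c1) $\alpha_n\to0$;

(c2) $\sum_n\alpha_n=\infty$;

(c3) $0<\tau L<2$.

*Then the iterates of Algorithm 3.5 converge strongly to $P_\Omega u$.*

*Proof.* Put $p=P_\Omega u$, $d=\|u-p\|$ and $a_n=\|y_n-p\|^2$. By (3.1) and (2.2),

$$\begin{aligned}
a_{n+1}&\le\|x_{n+1}-p\|^2-c\,r_{n+1}\\
&=(1-\alpha_n)a_n+\alpha_n\big(d^2-(1-\alpha_n)\|y_n-u\|^2\big)-c\,r_{n+1}\\
&\le(1-\alpha_n)a_n+\alpha_n\big(d^2-\|x_{n+1}-u\|^2\big)-c\,r_{n+1},
\end{aligned} \tag{3.2}$$

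where the last step uses $x_{n+1}-u=(1-\alpha_n)(y_n-u)$.

Fix $\varepsilon>0$ and let $B=\{x:\|x-u\|^2\le d^2-\varepsilon\}$. This ball misses $\Omega$, because $d=\operatorname{dist}(u,\Omega)$. So either $B$ is empty or, by Lemma 2.1, $F$ has a positive minimum on $B$. By Lemma 3.1(ii), there is $\delta>0$ such that $r_n\ge\delta$ whenever $x_n\in B$.

By (c1), choose $m$ such that $\alpha_nd^2\le c\delta$ for all $n\ge m$. For these $n$, the last two terms of (3.2) add up to at most $\alpha_nd^2-c\delta\le0$ if $x_{n+1}\in B$, and to at most $\alpha_n\varepsilon$ if $x_{n+1}\notin B$. In either case,

$$a_{n+1}-\varepsilon\le(1-\alpha_n)(a_n-\varepsilon).$$

Iterating and using $1-t\le e^{-t}$ gives

$$a_n\le\varepsilon+a_m\exp\Big(-\sum_{k=m}^{n-1}\alpha_k\Big)\qquad(n>m).$$

By (c2), $\limsup_na_n\le\varepsilon$. Since $\varepsilon$ was arbitrary, $y_n\to p$, and so $x_{n+1}=\alpha_nu+(1-\alpha_n)y_n\to p$. □

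**Remark 3.7.** Weak compactness is used once in this proof, to minimize the fixed functional $F$ on a ball. It is never applied to the iterates. As a by-product, Theorem 3.6 holds under a weaker assumption: each $\partial q_i$ need only be bounded on the sets $A_i(B)$, where $B$ is a closed ball about $u$ of radius less than $\operatorname{dist}(u,\Omega)$.

## 4. Variable Stepsizes

To avoid computing $L$, fix $\rho\in(0,2)$ and define

$$\tau_n=\frac{\rho\,r_n}{\|g_n\|^2}\quad\text{if }g_n\ne0,\qquad\tau_n=0\quad\text{if }g_n=0. \tag{4.1}$$

The choice $\rho=1$ gives the stepsize of [18, Algorithms 4.1 and 4.4].

Inequality (3.1) holds for $y_n=x_n-\tau_ng_n$, with $c=\rho(2-\rho)/L$. Indeed, if $g_n\neq0$, then Lemma 3.1(i) gives $\tau_n\ge\rho/L$ and

$$\|x_n-z\|^2-\|y_n-z\|^2\ge2\tau_nr_n-\tau_n^2\|g_n\|^2=(2-\rho)\tau_nr_n\ge c\,r_n.$$

If $g_n=0$, then $r_n=0$ by Lemma 3.1(i), and (3.1) is an equality.

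**Algorithm 4.1.** Given $x_0\in H_0$, set $x_{n+1}=x_n-\tau_ng_n$, with $\tau_n$ as in (4.1).

**Theorem 4.2.** *The iterates of Algorithm 4.1 converge weakly to a point of $\Omega$.*

*Proof.* Since (3.1) holds, the proof of Theorem 3.3 applies unchanged. □

**Remark 4.3.** The variable stepsize methods in [18] stop when $g_n=0$. In that event $r_n=0$, so $x_n\in\Omega$ by Lemma 3.1(ii). For the anchored method this point need not be $P_\Omega u$, since $x_0$ could be any solution. We therefore let the iteration continue. Every nonterminating run of those methods is a run of ours.

**Algorithm 4.4.** Given $u,x_0\in H_0$ and $\{\alpha_n\}\subseteq[0,1]$, set

$$y_n=x_n-\tau_ng_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n,$$

with $\tau_n$ as in (4.1).

**Theorem 4.5.** *Under (c1) and (c2), the iterates of Algorithm 4.4 converge strongly to $P_\Omega u$.*

*Proof.* Since (3.1) holds, the proof of Theorem 3.6 applies unchanged. □

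Conditions (c1) and (c2) are left implicit in [18, Theorem 4.5], although they appear in its corollary there. Neither can simply be dropped. If $\alpha_n\equiv1$, then $x_n=u$ for all $n\ge1$, even when $u\notin\Omega$. If $\alpha_n\equiv0$, the iterates do not depend on $u$.

## 5. An application

The SFP is the case $N=1$ of (1.1), with $C=Q_0$, $Q=Q_1$ and $A=A_1$. We keep the standing assumptions of Section 1 and write $C_n=Q_n^0$ and $Q_n=Q_n^1$.

**Algorithm 5.1.** Given $u,x_0\in H_0$ and $\{\alpha_n\}\subseteq[0,1]$, set

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\Big[x_n-\tau_n\big((I-P_{C_n})x_n+A^*(I-P_{Q_n})Ax_n\big)\Big].$$

Here either $\tau_n\equiv\tau$ with $0<\tau<2/(1+\|A\|^2)$, or $\tau_n$ is given by (4.1).

**Corollary 5.2.** *If $\alpha_n\equiv0$, then the iterates of Algorithm 5.1 converge weakly to a solution of the SFP. If (c1) and (c2) hold, then they converge strongly to the solution nearest to $u$.*

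*Proof.* Take $N=1$ in Theorems 3.3, 3.6, 4.2 and 4.5. □

## References

[1] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451, 2026.

[2] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, Springer, New York, 2011.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002) 441–453.

[4] A. Cabot, Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization, SIAM J. Optim. 15 (2005) 555–572.

[5] A. Cegielski, A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem, arXiv:1908.07398, 2019.

[6] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994) 221–239.

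[7] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986) 58–70.

[8] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

[9] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, Abstr. Appl. Anal. 2013 (2013) 942315.

[10] H. Khatibzadeh, V. Mohebbi, On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications, arXiv:1611.02979, 2016.

[11] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012) 085004.

[12] P.-E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, Set-Valued Anal. 16 (2008) 899–912.

[13] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

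[14] S. Reich, M.T. Truong, T.N.H. Mai, The split feasibility problem with multiple output sets in Hilbert spaces, Optim. Lett. 14 (2020) 2335–2353.

[15] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, Nonlinear Anal. 75 (2012) 742–750.

[16] G.H. Taddele, P. Kumam, P. Sunthrayuth, A.G. Gebrie, Self-adaptive algorithms for solving split feasibility problem with multiple output sets, Numer. Algor. 92 (2023) 1335–1366.

[17] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.

[18] L. Xue, H. Cui, On the relaxed projection method for the SFPMOS, J. Nonlinear Funct. Anal. 2023 (2023) 26.

[19] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Probl. 20 (2004) 1261–1266.
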